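# Nested State Equations Prove All Presburger Invariants of Petri Nets, with an Application to Polyhedral Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state equation is the usual way to prove invariants of a Petri net with an SMT solver, and it is incomplete. We show that it becomes complete when it is nested. A single rule, which applies the state equation to a part of a finite abstraction of the net, generates a decreasing sequence of inductive invariants in existential linear arithmetic. This sequence depends only on the marked net. Every Presburger property that holds on all reachable markings is implied by one of its terms, whose index is at most Ackermannian in the size of the net and the property.

The same rule leads to a test for exactness. For every marked net, we compute a sentence of Presburger arithmetic, with one extra predicate, that is satisfied by the reachability set and by no other set. Hence we can decide whether the reachability set equals a set defined in any decidable extension of Presburger arithmetic, although both inclusions are undecidable for the extension by $2^x$. For nets without observable labels, checking a polyhedral equivalence reduces to one first-order query about the state space of the residual net.

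## 1. Introduction

Model checkers for Petri nets are good at finding counter-examples. Proving that a property holds on every reachable marking is harder, especially on unbounded nets. A common approach is to over-approximate the state space by the state equation and trap constraints, and to ask an SMT solver whether the approximation contains a bad marking [7, 30]. This is cheap but incomplete. Complete methods look quite different. They either compute the decomposition of Kosaraju, Lambert and Mayr (KLM) [16, 17, 24], or search through Presburger formulas for an inductive invariant, which exists by a theorem of Leroux [18].

Amat, Berthomieu and Dal Zilio [1] combine SMT solving with *polyhedral abstraction*: a net is replaced by a smaller, residual net, together with linear constraints $E$ that relate their reachable markings. Their paper identifies two needs. The first is a complete procedure for proving invariants. Their version of Property Directed Reachability is complete for coverability properties and for bounded nets, and its extensions in [2] are shown or conjectured to be incomplete. The second is a method for proving that reductions are correct. This problem was later shown to be undecidable in general, and decidable for a parametric variant that forces the abstracted behaviour to be Presburger [3].

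In this paper we approach both questions with one rule. Fix a set $S$ of steps, and split a run after its last step outside $S$. If $X$ is an invariant, the second part starts at the initial marking or at a successor of $X$, and it obeys the state equation of $S$. This gives a new linear constraint, which we add to $X$ before repeating. The sets $S$ that we need only compare token counts with constants.

Our first result (Theorem 5.3) is that this rule proves every Presburger invariant of every Petri net. There is no search through candidate formulas and no inductiveness check. For quantifier-free properties, every solver query is in quantifier-free linear integer arithmetic (QF-LIA). The number of rounds is at most Ackermannian, and no primitive recursive bound is possible.

Our second result (Theorem 6.2) concerns exact descriptions of state spaces, which are not Presburger in general. Inductiveness, finitely many instances of the rule, and finitely many conditions on half-lines characterize the reachability set among *all* sets of markings. Equality with a reachability set was known to be decidable for Presburger sets [12, 19]. We obtain it for every decidable extension of Presburger arithmetic. We also obtain a proof method for polyhedral equivalences between unlabelled nets that is complete relative to the first-order theory of the residual state space.

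**Outline and contributions.** Section 2 fixes notations, and Section 3 defines the rule and the resulting procedure. Section 4 gives a condition under which a solution of the state equation yields real runs. We use it to prove completeness in Section 5, and to characterize state spaces and polyhedral equivalences in Section 6. Section 7 discusses related work and the origin of the techniques. Our results are theoretical: the procedure has not been implemented.

## 2. Petri nets and threshold graphs

### 2.1 States and behaviour

A *Petri net* is a tuple $N=(P,T,\mathrm{Pre},\mathrm{Post})$ with $P,T$ finite and $\mathrm{Pre},\mathrm{Post}:T\to\mathbb N^P$. We put $d=|P|$ and let $b\ge1$ bound the entries of $\mathrm{Pre}$ and $\mathrm{Post}$. The *displacement* of $t$ is $\Delta(t)=\mathrm{Post}(t)-\mathrm{Pre}(t)$.

A *marking* is a vector $m\in\mathbb N^P$, and $m|_I$ is its restriction to $I\subseteq P$. There is a *step* $m\xrightarrow{t}m'$ when $m\ge\mathrm{Pre}(t)$ and $m'=m+\Delta(t)$. A *run* is a sequence of consecutive steps, and $m\to^*m'$ means that there is a run from $m$ to $m'$. We fix an initial marking $m_0$ and write $R$ for the set of markings reachable from it. Runs are *monotonic*: adding one vector of $\mathbb N^P$ to all the markings of a run gives a run.

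We use directed graphs whose edges are labelled by transitions, and extend $\Delta$ linearly to paths and to weightings of edges. A weighting is a *circulation* if incoming and outgoing weights agree at every node. It is *positive* if all its weights are integers $\ge1$.

### 2.2 Properties

A set is *Presburger* if it is first-order definable in $(\mathbb N,+)$. We identify formulas with the sets they define. A set $F$ is an *invariant* if $R\subseteq F$. It is an *inductive invariant* if it contains $m_0$ and is closed under steps.

A function is *elementary* if it is computable within a tower of exponentials of fixed height. A bound is *Ackermannian* if it is Ackermann's function applied to a primitive recursive function of the input size.

### 2.3 Threshold graphs

For $c\in\mathbb N$, let $\lfloor m\rfloor_c$ be the marking $p\mapsto\min(m(p),c)$.

**Definition 2.1 (Threshold graph and pseudo-run).** The *type* of a step $m\xrightarrow{t}m'$ at threshold $c$ is $(\lfloor m\rfloor_c,t,\lfloor m'\rfloor_c)$. The *$c$-graph* has node set $\{0,\dots,c\}^P$, and its edges are the types of all steps, reachable or not. A *pseudo-run* at threshold $c$, from a marking $z$ to a marking $m$, is a path $\pi$ of the $c$-graph from $\lfloor z\rfloor_c$ to $\lfloor m\rfloor_c$ such that $m=z+\Delta(\pi)$.

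The $c$-graph is finite and computable. Every run gives a pseudo-run, and pseudo-runs can be concatenated. The intermediate vectors of a pseudo-run may be negative, and need not agree with its nodes.

The edge counts of the paths between two nodes of a finite graph are defined by an existential Presburger formula of polynomial size [28]. Hence, for a set $S$ of edges, there is an existential formula $\mathrm{SE}_{c,S}(z,m)$ stating that some pseudo-run from $z$ to $m$ uses only edges of $S$. We call it the *state equation of $S$*.

## 3. Nested state equations

### 3.1 The refinement rule

**Definition 3.1 (Refinement).** For a set $S$ of edges of the $c$-graph and a set $X$ of markings, let

$$
\begin{aligned}
\mathrm{In}_{c,S}(X)&=\{m_0\}\cup\{z \mid x\to z \text{ for some } x\in X,\text{ by a step whose type is not in } S\},\\
\mathrm{Ref}_{c,S}(X)&=\{m\mid \mathrm{SE}_{c,S}(z,m)\text{ for some }z\in \mathrm{In}_{c,S}(X)\}.
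\end{aligned}
$$

When $S$ contains all edges, we get the classical state equation for $c=0$. For $c=1$ we get a constraint that also implies all trap and siphon constraints.

**Lemma 3.2 (Soundness).** If $X$ is an inductive invariant, then so is $X\cap\mathrm{Ref}_{c,S}(X)$.

*Proof.* The empty pseudo-run shows that $\mathrm{In}_{c,S}(X)\subseteq\mathrm{Ref}_{c,S}(X)$, so the intersection contains $m_0$. Let $m\to m'$ with $m$ in the intersection. Then $m'\in X$. If the type of the step is in $S$, we append it to the pseudo-run leading to $m$. Otherwise $m'\in\mathrm{In}_{c,S}(X)$. ∎

The *nested state equations* of the marked net are the sets

$$
X_0=\mathbb N^P,\qquad X_{n+1}=X_n\cap\bigcap_{c\le n}\ \bigcap_{S}\mathrm{Ref}_{c,S}(X_n),
$$

where $S$ ranges over the sets of edges of the $c$-graph. Each $X_n$ is an inductive invariant. Since $X$ occurs positively in Definition 3.1, $X_n$ has an existential formula whose size is elementary in $n$ and in the size of the marked net.

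### 3.2 An example

Let $H$ be the following variant of the net of Hopcroft and Pansiot [13]. Its places are $p,q,x,y,k$, with initially one token in each of $p$ and $x$. Its transitions are

$$
t_1:\ p+x\to p+y,\qquad t_2:\ p\to q+k,\qquad t_3:\ q+y\to q+2x,\qquad t_4:\ q\to p.
$$

By induction on $k$, its reachable markings are those that satisfy

$$
(p=1\wedge q=0\wedge 1\le x+y\le2^k)\ \vee\ (p=0\wedge q=1\wedge k\ge1\wedge 1\le x+2y\le 2^k).\tag{1}
$$

To see the effect of nesting, add a place $r$ with one token and a transition $t_0:\ p\to p+x+r$. Consider the invariant $(q=1\wedge k=1)\Rightarrow x\le2r$. The state equation of the whole $c$-graph does not prove it, whatever the value of $c$. Once $x$ and $y$ exceed $c$, a pseudo-run can loop $j$ times on $t_1$ before $t_2$ and $j$ times on $t_3$ after it, which adds $j$ tokens to $x$.

Two refinements at threshold $1$ are enough. The first, with all edges, gives $p+q=1$ and $k=0\Rightarrow x+y=r$. For the second, take the edges labelled $t_3$. They preserve $x+2y$, and a marking with $q=k=1$ can only be entered by firing $t_2$ from a marking with $k=0$. Hence $x+2y\le 2r$ whenever $q=k=1$.

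### 3.3 Description of the algorithm

We alternate refinement with Bounded Model Checking (BMC). For a quantifier-free property $F$, both tests below are QF-LIA queries.

```
Function prove(AG F)
  for n = 0, 1, 2, ...
      if X_n ∧ ¬F is unsatisfiable then return true, with certificate X_n
      if a run of length n leads from m_0 to ¬F then return false
```

The refinements are monotone in $X$. If we instead apply them one at a time, in any order that uses each pair $(c,S)$ infinitely often, we eventually get below every $X_n$. Completeness therefore does not depend on the schedule.

## 4. From pseudo-runs to runs

Our proofs look at parts of the net in which some places act as a finite control.

**Definition 4.1 (Fragment).** A *fragment* is a pair $G=(I,A)$, where $I\subseteq P$ and $A$ is a finite set of *arcs* $(q,t,q')\in\mathbb N^I\times T\times\mathbb N^I$ such that $q\ge\mathrm{Pre}(t)|_I$ and $q'=q+\Delta(t)|_I$. The endpoints of arcs are the *states* of $G$, and the places outside $I$ are *free*. We say that $G$ is *connected* if $A$ is non-empty and forms a strongly connected graph. A step $m\xrightarrow{t}m'$ is a *$G$-step* if $(m|_I,t,m'|_I)\in A$.

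The size of $G$ is $|A|$ plus the largest entry of a state. We write $\to_G^*$ for reachability by $G$-steps. If $c$ exceeds all entries of states, the type of a step determines whether it is a $G$-step, and which arc it uses. We then call the types of $G$-steps *$G$-edges*.

**Lemma 4.2 (Realization).** Let $G=(I,A)$ be a connected fragment and $\varphi$ a positive circulation on $A$. We can compute a number $\kappa=\kappa(G,\varphi)$, larger than all entries of states and elementary in the sizes of $N$, $G$ and $\varphi$, with the following property.

Let $\pi$ be a non-empty pseudo-run from $z$ to $m$, at a threshold $c\ge\kappa$, made of $G$-edges. Assume that each free place has value at least $\kappa$ in some node of $\pi$. Let $u,v\in\mathbb N^P$ vanish on $I$ and satisfy $v=u+\Delta(\varphi)$. Then $z+nu\to_G^*m+nv$ for all large enough $n$.

*Proof.* Let $a=|A|$, let $|\varphi|$ be the total weight of $\varphi$, and put $K=b(|\varphi|+a^2+2a)$. We only consider markings whose restriction to $I$ is a state of $G$. Such a marking is *deep* if it has at least $K$ tokens in every free place.

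*Reaching deep markings.* Let $U$ be the set of markings from which $G$-steps can lead to a deep marking. By Rackoff's bound [26], they can then do so in at most $\ell_d$ steps, where $\ell_0=0$ and $\ell_{i+1}=a(K+b\ell_i)^{i+1}+\ell_i$. Let $\kappa$ be the least integer that is at least $K+b\ell_d$ and exceeds all entries of states. Such a short run from $x$ can also be fired from $\lfloor x\rfloor_\kappa$, and it still ends in a deep marking. With monotonicity, this shows that membership of $x$ in $U$ depends only on $\lfloor x\rfloor_\kappa$.

Let $\nu_0,\dots,\nu_L$ be the nodes of $\pi$. Let $w_i$ be the vector equal to $\kappa$ on the free places that have value at least $\kappa$ in one of $\nu_0,\dots,\nu_i$, and to $0$ elsewhere. The marking $\nu_L+w_L$ is deep, so it is in $U$. Assume that $\nu_{i+1}+w_{i+1}\in U$, and take a $G$-step $x\to x'$ whose type is the edge of $\pi$ from $\nu_i$ to $\nu_{i+1}$. Then $x+w_i\to x'+w_i$ is a $G$-step, and

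$$
\lfloor x'+w_i\rfloor_\kappa=\lfloor \nu_{i+1}+w_{i+1}\rfloor_\kappa,\qquad \lfloor x+w_i\rfloor_\kappa=\lfloor\nu_i+w_i\rfloor_\kappa .
$$

Hence $\nu_i+w_i\in U$. Since $\lfloor\nu_0+w_0\rfloor_\kappa=\lfloor z\rfloor_\kappa$, we get $z\to_G^*z'$ with $z'$ deep. The same argument in the reversed net gives $m'\to_G^*m$ with $m'$ deep. By monotonicity, it remains to prove that $z'+nu\to_G^*m'+nv$ for large $n$.

*Joining deep markings.* Let $\sigma$ be a simple path of $G$ from $z'|_I$ to $m'|_I$. Take the arc counts of $\pi$, and subtract those of $\sigma$ and of the two runs just found. The result is an integer circulation $\chi_0$ with $z'+\Delta(\sigma)+\Delta(\chi_0)=m'$. Choose $n_0\in\mathbb N$ such that $\chi=\chi_0+n_0\varphi\ge0$, and put

$$
y=z'+n_0u+\Delta(\sigma),\qquad y'=m'+n_0v=y+\Delta(\chi).
$$

Every point of the segment $[y,y']$ is at least $K-ba$ on the free places.

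Write $\chi=\sum_j\lambda_j\theta_j$, with at most $a$ simple cycles $\theta_j$ and positive integers $\lambda_j$. List the copies of these cycles, placing the $i$-th copy of $\theta_j$ according to the value of $i/\lambda_j$. For each prefix of this list there is $\rho\in[0,1]$ such that every $\theta_j$ occurs between $\rho\lambda_j-1$ and $\rho\lambda_j$ times. The displacement of the prefix therefore differs from $\rho\Delta(\chi)$ by at most $ba^2$ in each place.

Let $n\ge n_0+\sum_j\lambda_j$. From $z'+nu$, fire $\sigma$. Then fire $n-n_0$ times an Eulerian tour of $\varphi$ based at $m'|_I$. A tour visits every state, so we can splice the $i$-th cycle of the list, if there is one, into the $i$-th tour. After $i$ tours the marking is

$$
y+(n-n_0-i)\,u+i\,v+(\text{displacement of the cycles used so far}).
$$

On the free places this is at least $K-ba-ba^2=b(|\varphi|+a)$. The next tour has length at most $|\varphi|+a$, so it can be fired. The last marking is $y'+(n-n_0)v=m'+nv$. ∎

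## 5. Completeness of nested state equations

We first show that a marking of $X_n$ is the end of a pseudo-run that is correct at many positions. We then show that these positions are the only ones that a KLM-style decomposition needs to inspect.

### 5.1 Exact positions

Let $\pi=e_1\dots e_L$ be a pseudo-run ending in $m$, and put $v_i=m-\Delta(e_{i+1}\dots e_L)$. Position $i$ is *exact* if $v_{i-1}$ and $v_i$ are markings joined by a step of type $e_i$.

We define the *depth* of the positions of any word $e_1\dots e_L$ of edges. The end position $L+1$ has depth $0$, and for $i\le L$,

$$
\mathrm{depth}(i)=1+\min\{\mathrm{depth}(j)\mid i<j\le L+1,\ e_i\notin\{e_{i+1},\dots,e_{j-1}\}\}.
$$

This is the least number of jumps to "the previous occurrence of a given edge" that lead from the end to $i$. It depends only on the suffix that starts at $i$. If the $c$-graph has $g$ edges, at most $g^k$ positions have depth $k$. So fewer than $(g+1)^c$ of the positions $1,\dots,L$ have depth at most $c$.

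A pseudo-run at threshold $c$ is *$c$-exact* if all these positions are exact.

**Lemma 5.1 (Extraction).** If $n\ge c+(g+1)^c$, then every $m\in X_n$ is the end of a $c$-exact pseudo-run from $m_0$.

*Proof.* For a word $\pi$, let $S(\pi)$ be the set of edges $e$ such that the first position of the word $e\pi$ has depth greater than $c$. We claim that $S(e'\pi)=S(\pi)$ when $e'\in S(\pi)$. Indeed, the second position of $ee'\pi$ has depth greater than $c$. If $e=e'$, it is the only candidate for $j$ in the depth of the first position. If $e\ne e'$, the other candidates are the same as in $e\pi$. This proves the claim. Consequently, if $w$ is a word over $S(\pi)$, then $S(w\pi)=S(\pi)$ and all positions of $w$ in $w\pi$ have depth greater than $c$.

We build the pseudo-run from right to left. We maintain a $c$-exact pseudo-run $\pi$ from some $x\in X_{n-k}$ to $m$, where $k$ is its number of positions of depth between $1$ and $c$. Initially $\pi$ is empty.

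Put $S=S(\pi)$. Since $k<(g+1)^c$, we have $n-k-1\ge c$, so $x\in\mathrm{Ref}_{c,S}(X_{n-k-1})$. This gives a pseudo-run $w$ over $S$ from some $z\in\mathrm{In}_{c,S}(X_{n-k-1})$ to $x$. If $z=m_0$, then $w\pi$ is the required pseudo-run. Otherwise there is a step $x'\to z$ of type $e\notin S$, with $x'\in X_{n-k-1}$. The pseudo-run $ew\pi$ has exactly one more position of depth at most $c$, the first one, and this position is exact. We continue with $ew\pi$. The construction stops because $k$ is bounded. ∎

### 5.2 Decompositions

In this subsection, $B$ is a set of markings obtained by projecting the solutions over $\mathbb N$ of one system of linear equations. The *input* consists of $N$, $m_0$ and this system. Let $\pi$ be a $c$-exact pseudo-run from $m_0$ to a marking of $B$.

A *decomposition* of $\pi$ is a factorization $\pi=\pi_0\gamma_1\pi_1\dots\gamma_r\pi_r$, with a set $I_j\subseteq P$ for each non-empty *piece* $\pi_j$, such that:

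- each *cut* $\gamma_j$ is a single edge at an exact position;
- the places of $I_j$ have values below $c$ in all nodes of $\pi_j$;
- the fragment $G_j=(I_j,A_j)$ is connected, where $A_j$ consists of the restrictions to $I_j$ of the edges of $\pi_j$.

Since cuts are exact, each $\pi_j$ is a pseudo-run between two markings $x_j$ and $y_j$. We put $A_j=\emptyset$ for empty pieces. The *size* of the decomposition is the sum of the input size, of $r$, of the largest depth of a cut, and of the sizes of the $G_j$. It involves neither $c$ nor the length of $\pi$.

For a set of arcs $A$, let $V(A)\subseteq\mathbb Q^P$ be the space of displacements of the rational circulations on $A$. The *weight* of a non-empty piece is $|P\setminus I_j|+\dim V(A_j)$. The *rank* of the decomposition is $(n_{2d},\dots,n_0)$, where $n_i$ counts the non-empty pieces of weight $i$. Ranks are ordered lexicographically. This measure is adapted from Leroux and Schmitz [22].

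**Lemma 5.2 (Descent).** There is an increasing elementary function $f$, with $f(s)\ge s$ and independent of the input, such that the following holds. If $\pi$ has a decomposition of size at most $s$ and $f(s)\le c$, then either $R\cap B\neq\emptyset$, or $\pi$ has a decomposition of smaller rank and of size at most $f(s)$.

*Proof.* We first explain how to *normalize* a piece whose fragment is not connected. We cut it at each edge whose arc joins two different strongly connected components. A path crosses each component in one stretch, so the resulting non-empty pieces have connected fragments. Each of these edges occurs only once in the piece. Its depth is therefore at most one more than that of the cut, or end position, that follows the piece. Note also that shortening a piece or enlarging $I_j$ cannot enlarge the space $V$.

Consider the following linear system, with unknowns $\mathbf x_j,\mathbf y_j\in\mathbb N^P$, $\psi_j\in\mathbb N^{A_j}$, and the auxiliary unknowns of $B$:

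$$
\mathbf x_0=m_0,\qquad \mathbf y_j=\mathbf x_j+\Delta(\psi_j),\qquad \mathbf x_j=\mathbf y_{j-1}+\Delta(\gamma_j),\qquad \mathbf y_r\in B.
$$

For each non-empty piece, we also require that $\mathbf x_j|_{I_j}$ and $\mathbf y_j|_{I_j}$ be its first and last states, and that $\psi_j$ satisfy the flow equations of a path between these states. The markings $x_j,y_j$ and the arc counts of the pieces give a solution.

By Pottier's bounds on minimal solutions [25], there is a number $\beta$, elementary in $s$, with two properties. First, the associated homogeneous system has a solution $h$ of maximal support with entries at most $\beta$. Second, each unknown outside this support is at most $\beta$ in every solution of the original system. Write $u_j,v_j,\varphi_j$ for the components of $h$ that correspond to $\mathbf x_j,\mathbf y_j,\psi_j$. Then $u_0=0$, $u_{j+1}=v_j$ and $v_j=u_j+\Delta(\varphi_j)$. For non-empty pieces, $\varphi_j$ is a circulation and $u_j,v_j$ vanish on $I_j$. There are three cases.

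*Case 1: some $\varphi_j$ has a support $A'\ne A_j$.* Each arc of $A_j\setminus A'$ is used at most $\beta$ times in $\pi_j$. We cut at all these positions and normalize, keeping the set $I_j$. Each of these positions is the last occurrence of its edge before the next cut or the end. So the largest depth of a cut grows by at most $\beta|A_j|+1$.

The new pieces only use arcs of $A'$, and we claim that $V(A')\ne V(A_j)$. Otherwise, take a positive circulation $\theta$ on $A_j$ and a rational circulation $\eta$ on $A'$ with $\Delta(\eta)=\Delta(\theta)$. Add $\theta-\eta$ to the component $\varphi_j$ of a large multiple of $h$, and clear denominators. We get a homogeneous solution that is positive on all of $A_j$, which contradicts the choice of $h$. Hence all new pieces have smaller weight than $\pi_j$.

In the remaining cases, $\varphi_j$ is positive for every non-empty piece, and we put $\kappa_j=\kappa(G_j,\varphi_j)$.

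*Case 2: in some non-empty piece $\pi_j$, a free place $p$ is below $\kappa_j$ in every node.* We add $p$ to $I_j$ and normalize. The number of arcs of the piece is multiplied by at most $\kappa_j$, and the largest depth of a cut grows by at most one. All new pieces have smaller weight than $\pi_j$.

*Case 3: neither case applies.* For large $n$, Lemma 4.2 gives $x_j+nu_j\to^*y_j+nv_j$ for every non-empty piece. This also holds trivially for empty pieces. By exactness and monotonicity, each cut gives a step $y_{j-1}+nv_{j-1}\to x_j+nu_j$. So $m_0\to^*y_r+nv_r$, and this marking is in $B$.

The numbers $\kappa_j$ and the sizes of the new decompositions are elementary in $s$, and we choose $f(s)$ above all of them. The assumption $f(s)\le c$ then gives $\kappa_j\le c$, as needed in Cases 2 and 3. It also ensures that the new cuts have depth at most $c$, and so are exact. ∎

### 5.3 The completeness theorem

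**Theorem 5.3 (Completeness).** Let $(N,m_0)$ be a marked net and $F$ a Presburger formula. Then $F$ is an invariant if and only if $X_n\subseteq F$ for some $n$. The least such $n$ has an Ackermannian bound in the size of $N$, $m_0$ and $F$, and a primitive recursive bound when the number of places is fixed.

*Proof.* One direction is Lemma 3.2. For the other, quantifier elimination writes the complement of $F$ as a finite union of sets $B$ as in Section 5.2, each of elementary size. It is enough to find, for each of them, an index $n$ such that $X_n\cap B\ne\emptyset$ implies $R\cap B\neq\emptyset$.

Every pseudo-run has a trivial decomposition, with no cut and $I_0=\emptyset$. Its size is at most some $s_0$ that is linear in the input size. Consider the strictly decreasing sequences of ranks whose $i$-th term, counted from $0$, has entries at most $f^i(s_0)$. By Kőnig's lemma they have a maximal length $\Lambda$. By the length function theorems for controlled sequences, $\Lambda$ has a primitive recursive bound in $s_0$ for fixed $d$, and an Ackermannian bound in general; see [8] and [22, Sect. 5]. The same then holds for $c=f^\Lambda(s_0)$ and $n=c+(g+1)^c$.

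Assume that $X_n$ meets $B$. Lemma 5.1 gives a $c$-exact pseudo-run from $m_0$ to $B$. If $R\cap B$ were empty, we could apply Lemma 5.2 $\Lambda$ times, starting from the trivial decomposition. This would give a sequence of $\Lambda+1$ ranks as above, a contradiction. ∎

**Corollary 5.4.**

1. Function `prove` terminates on every marked net and every quantifier-free property. On invariants it runs in Ackermannian time.
2. The index $n$ in Theorem 5.3 has no primitive recursive bound valid for all nets.
3. $R$ is Presburger if and only if $X_n=R$ for some $n$.

*Proof.* For (1), round $n$ takes time elementary in $n$ and the input, and BMC finds a counter-example when there is one. A primitive recursive bound in (2) would give a primitive recursive algorithm for reachability, contradicting [6, 21]. For (3), take $F=R$. ∎

## 6. Checking state spaces and polyhedral equivalences

An inductive invariant $X$ always contains $R$. The difficulty in proving $X=R$ is to exclude markings that have an infinite chain of predecessors in $X$ but are not reachable. We show that finitely many first-order conditions suffice.

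### 6.1 Half-lines in the state space

**Lemma 6.1 (Finitely many directions).** Given a marked net and a Presburger set $\Gamma\subseteq\mathbb N^P$, we can compute a finite set $W\subseteq\Gamma$ with the following property. If $x_1,x_2,\dots$ is an infinite sequence in $R$ such that $x_j-x_i\in\Gamma$ for all $i<j$, then $x_i+\mathbb Nu\subseteq R$ for some $i$ and some $u\in W$.

*Proof.* We use the ordering of runs from [14, 18]. For $a,u,u'\in\mathbb N^P$, write $u\leadsto_a u'$ if $a+u\to^*a+u'$. For a word $\alpha=a_0\dots a_k$ of markings, let $\mathrm{Pump}(\alpha)$ be the set of vectors obtained from $0$ by applying $\leadsto_{a_0},\dots,\leadsto_{a_k}$ in turn. Say that $\alpha$ *dominates* $\alpha'$ if $\alpha'$ is obtained from $\alpha$ by deleting and decreasing letters. We have two facts.

(i) If $\alpha$ dominates $\alpha'$, then $\mathrm{Pump}(\alpha')\subseteq\mathrm{Pump}(\alpha)$. Indeed, $\leadsto_a$ is reflexive and grows with $a$.

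(ii) If $\alpha$ lists the markings of a run from $m_0$ to $x$, and $u\in\mathrm{Pump}(\alpha)$, then $x+\mathbb Nu\subseteq R$. Indeed, $w\leadsto_a w'$ implies $nw\leadsto_a nw'$ by repetition, and we can insert these runs between the steps of the given run.

Call $\alpha$ *good* if $\mathrm{Pump}(\alpha)$ meets $\Gamma$. By Higman's lemma, there is a finite set $\mathcal F$ of good words such that every good word dominates one of them. Let $W$ contain one vector of $\mathrm{Pump}(\alpha)\cap\Gamma$ for each $\alpha\in\mathcal F$.

Choose a run from $m_0$ to each $x_i$. By Higman's lemma, there are $i<j$ such that the steps of run $i$ occur in order in run $j$, shifted by vectors $u_1,\dots,u_k\in\mathbb N^P$. Let $\alpha=a_0\dots a_k$ list the markings of run $i$, and put $u_0=0$ and $u_{k+1}=x_j-x_i$. The remaining parts of run $j$ show that $u_l\leadsto_{a_l}u_{l+1}$ for all $l$. So $\alpha$ is good. By (i), $\mathrm{Pump}(\alpha)$ meets $W$, and (ii) gives the half-line.

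It remains to compute $W$. We can enumerate good words together with witnesses in $\Gamma$. So it suffices to decide, for a finite $\mathcal F$, whether some good word dominates no member of $\mathcal F$. The words that dominate no member are accepted by a finite automaton that matches each member greedily. Its edges are labelled by Presburger sets of letters.

We simulate this automaton with three blocks of $d$ counters, *store*, *work* and *copy*, all initially zero. To follow an edge with label $L$, we:

1. generate some $a\in L$ in both *work* and *copy*, using a semilinear description of $L$;
2. move any number of tokens from *store* to *work*, and then fire transitions of $N$ on *work*;
3. remove tokens from *work* and *copy* simultaneously, and then move tokens from *work* to *store*;
4. test that *work* and *copy* are empty.

By monotonicity, this can change *store* from $u$ to $u'$ exactly when $u\leadsto_a u'$ for some $a\in L$. In an accepting state, we subtract an element of $\Gamma$ and ask to reach zero. All the tests can be made on a single extra counter that holds the total content of *work* and *copy*. Reachability is decidable for vector addition systems with one zero-tested counter [5, 27]. ∎

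### 6.2 An implicit definition of the state space

**Theorem 6.2 (Implicit definability).** Given a marked net, we can compute a first-order sentence $\Phi(X)$ over $(\mathbb N,+)$, with one extra $d$-ary predicate $X$, such that a set $X\subseteq\mathbb N^P$ satisfies $\Phi$ if and only if $X=R$.

*Proof.* For a fragment $G$, let $\mathrm{In}_G(X)$ consist of $m_0$ and of the targets of the steps from $X$ that are not $G$-steps.

*The sentence.* We build a tree of fragments, each with some conditions on $X$. The root has $I=\emptyset$ and one arc for each transition. A node $G=(I,A)$ has a child $(I,A\setminus\{e\})$ for each arc $e\in A$. If $A=\emptyset$, its only condition is

$$
X\subseteq\mathrm{In}_G(X).\tag{C0}
$$

If $A\neq\emptyset$ and $G$ is not connected, it has no condition.

Assume that $G$ is connected. Let $\Gamma$ be the set of vectors of $\mathbb N^P$ of the form $-\Delta(\varphi)$, with $\varphi$ a positive circulation on $A$. These vectors vanish on $I$. Compute $W$ by Lemma 6.1, and add $0$ to it if $0\in\Gamma$. For each $u\in W$, choose a positive circulation $\varphi_u$ with $u=-\Delta(\varphi_u)$. Choose $c$ larger than all entries of states and all numbers $\kappa(G,\varphi_u)$.

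For each free place $p$, we give $G$ one more child. It has control places $I\cup\{p\}$, and its steps are the $G$-steps with fewer than $c$ tokens in $p$ both before and after.

Let $S$ be the set of $G$-edges at threshold $c$. Let $\mathrm{Full}(z,m,k)$ state that some pseudo-run over $S$ from $z$ to $m$ uses every arc at least $k$ times, and gives each free place the value $c$ in some node. This is a Presburger relation. The conditions of $G$ are

$$
X\subseteq \mathrm{Ref}_{c,S}(X),\tag{C1}
$$

$$
\forall m.\ \Big(\forall k\ \exists z\in\mathrm{In}_G(X).\ \mathrm{Full}(z,m,k)\Big)\Rightarrow
\exists z.\ \mathrm{Full}(z,m,1)\wedge\bigvee_{u\in W}z+\mathbb Nu\subseteq\mathrm{In}_G(X).\tag{C2}
$$

The tree is finitely branching, and the pair $(|P\setminus I|,|A|)$ decreases lexicographically along its branches. So the tree is finite and computable. The sentence $\Phi$ states that $X$ is an inductive invariant and satisfies the conditions of all nodes.

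*The set $R$ satisfies $\Phi$.* For (C0) and (C1), split a run after its last step that is not a $G$-step. For (C2), assume that the premise holds for $m$, with markings $z_k$ and pseudo-runs whose arc counts $\psi_k$ are at least $k\ge1$. By Dickson's lemma, we can pass to a subsequence in which $z_k|_I$ is constant, $z_k$ is non-decreasing, and $\psi_k$ increases strictly on every arc. For $i<j$, the difference $\psi_j-\psi_i$ is then a positive circulation, so $z_j-z_i=-\Delta(\psi_j-\psi_i)\in\Gamma$.

If $0\in\Gamma$, the conclusion holds with $u=0$. Otherwise the $z_k$ are distinct. We may then assume that there are steps $x_k\xrightarrow{t}z_k$ that are not $G$-steps, with $x_k\in R$ and a common transition $t$. Lemma 6.1 gives $x_i+\mathbb Nu\subseteq R$ for some $i$ and some $u\in W$. Since $u$ vanishes on $I$, firing $t$ from $x_i+nu$ is still not a $G$-step. So $z_i+\mathbb Nu\subseteq\mathrm{In}_G(R)$.

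*No other set satisfies $\Phi$.* Let $X$ satisfy $\Phi$, so that $R\subseteq X$. We prove, from the leaves to the root, that every marking of $X$ is reachable from $\mathrm{In}_G(X)$ by $G$-steps. At the root, this says that $X\subseteq R$. When $A=\emptyset$, it is (C0).

Let $A\ne\emptyset$, and let $Y$ be the set of markings of $X$ for which the claim fails at $G$. Take $y\in Y$ and a child $G'$ of $G$. By induction, $z\to_{G'}^*y$ for some $z\in\mathrm{In}_{G'}(X)$. Since $G'$-steps are $G$-steps, $z\notin\mathrm{In}_G(X)$. So there is a $G$-step $x\to z$, with $x\in X$, that is not a $G'$-step. Moreover $x\in Y$.

We repeat this argument from $x$, going $k$ times through the list of children. We obtain a run of $G$-steps from some $y_k\in X$ to $y$, made of $k$ parts that each use every arc. The case $k=2$ shows that $G$ is connected. So $G$ also has a child for each free place, and the run puts at least $c$ tokens in each free place at some point.

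By (C1), there is a pseudo-run over $S$ from some $z_k\in\mathrm{In}_G(X)$ to $y_k$. Appending the run from $y_k$ to $y$ gives $\mathrm{Full}(z_k,y,k)$. By (C2), there are $z$ and $u\in W$ with $\mathrm{Full}(z,y,1)$ and $z+\mathbb Nu\subseteq\mathrm{In}_G(X)$. Lemma 4.2, with $\varphi_u$ and $v=0$, gives $z+nu\to_G^*y$ for some $n$. This contradicts $y\in Y$, so $Y$ is empty. ∎

**Corollary 6.3 (Equality checking).** Let $\mathcal M$ be an expansion of $(\mathbb N,+)$ with a decidable first-order theory. Given a marked net and a formula of $\mathcal M$, we can decide whether the formula defines $R$. If $R$ is definable in $\mathcal M$, we can compute a formula for it.

*Proof.* Substitute the formula for $X$ in $\Phi$. For the second claim, try all formulas in turn. ∎

This applies in particular to *Semenov arithmetic*, the theory of $(\mathbb N,+,2^x)$, which is decidable [29].

### 6.3 Combination with polyhedral abstraction

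Let $(N_1,m_1)$ and $(N_2,m_2)$ have reachability sets $R_1$ and $R_2$, and let $E$ be a Presburger relation between their markings. When all transitions are silent, the $E$-equivalence of [1, 3] amounts to

$$
E(m_1,m_2),\qquad E(R_1)=R_2,\qquad E^{-1}(R_2)=R_1 .
$$

In this case $R_1$ meets a set $B$ exactly when $R_2$ meets $E(B)$. So Theorem 5.3 lets us prove any Presburger invariant of $N_1$ from the nested state equations of $N_2$. We can also check the equivalence itself by looking only at $R_2$.

**Theorem 6.4 (Relative completeness).** Given two marked nets with only silent transitions and a Presburger relation $E$, we can compute a first-order sentence that holds in $(\mathbb N,+,R_2)$ if and only if the nets are $E$-equivalent. Hence, for each fixed $(N_2,m_2)$ such that this structure has a decidable theory, $E$-equivalence is decidable for arbitrary $(N_1,m_1)$ and $E$.

*Proof.* Let $\Phi$ be the sentence of Theorem 6.2 for $(N_1,m_1)$. Take the conjunction of $E(m_1,m_2)$, $\Phi(E^{-1}(R_2))$ and $E(E^{-1}(R_2))=R_2$. ∎

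By (1), this applies to the residual net $H$ of Section 3.2, whose state space is not Presburger.

### 6.4 Inclusion is undecidable

Corollary 6.3 cannot be obtained by testing the two inclusions separately.

**Proposition 6.5.** Given a marked net and a set $X$ defined in Semenov arithmetic, both $R\subseteq X$ and $X\subseteq R$ are undecidable.

*Proof.* We combine the doubling of [13] with a weak simulation of counter machines, in the spirit of [15]. Take a deterministic two-counter machine that starts with empty counters and blocks only in its halting state. Each rule $e=(s,\mathit{op},s')$ increments, decrements or zero-tests one counter.

The net has places $x_0,x_1,x_2,y_0,y_1,y_2,k$. A single control token moves between the states of the machine, two places $e^1,e^2$ for each rule, and a place *end*. Initially the control is in the initial state and $x_0$ has one token. A rule $e$ is simulated as follows.

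- The control moves from $s$ to $e^1$. There, tokens may move from $x_i$ to $y_i$, unless $e$ zero-tests counter $i$.
- The control moves to $e^2$ and adds a token to $k$. There, a token of $y_i$ may be replaced by one in $x_i$ and one in $x_0$.
- The control moves to $s'$. An increment of counter $i$ also moves a token from $x_0$ to $x_i$, and a decrement moves one back.

From any state of the machine, the control may also move to *end*, where tokens may move from $x_1$ and $x_2$ to $x_0$.

Put $w=\sum x_i+2\sum y_i$ when the control is in some $e^2$, and $w=\sum x_i+\sum y_i$ otherwise. The ratio $w/2^k$ starts at $1$ and never increases. It stays at $1$ exactly when all $x_i$ are empty on entering each $e^2$ and all $y_i$ are empty on leaving it. Such runs simulate the machine faithfully, with $x_1,x_2$ as counters and $k$ as the number of steps. Conversely, every finite prefix of the computation has such a run, since $x_0\ge1$ after a full doubling.

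So the machine runs forever if and only if no reachable marking has its control in the halting state and $w=2^k$. This is an inclusion $R\subseteq X$. It also runs forever if and only if, for every $k$, the net reaches the marking with control in *end*, $x_0=2^k$, and all other $x_i,y_i$ empty. This is an inclusion $X\subseteq R$. ∎

## 7. Related work and conclusion

We have shown that one rule based on the state equation proves all Presburger invariants of Petri nets. Finitely many of its instances, together with inductiveness and conditions on half-lines, determine the state space exactly.

### 7.1 Related work

The state equation has been strengthened with traps and other constraints [7, 30] and with counter-example guided refinement [32]. To our knowledge, none of these methods is complete for reachability on all nets. Threshold abstractions of increasing precision are complete for coverability [9]. The example of Section 3.2 shows that combining them with the state equation, without nesting, is not enough for reachability.

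Presburger inductive invariants exist by Leroux's theorem [18]. Bizière, Leroux and Sutre [4] recently gave a forward-only construction of such an invariant for a given target. Guttenberg, Czerwiński and Lasota [10] compute semilinear approximations of reachability relations in Ackermannian time, even with nested zero tests. These works rely on the geometry of reachability sets. Theorem 5.3 gives another proof of Leroux's theorem, with an explicit sequence of formulas that serves all targets at once.

Our proof owes much to earlier techniques. Lemma 5.2 is a KLM decomposition [16, 17, 24] carried out along a single pseudo-run. The dimension argument and the use of Rackoff's bound come from Leroux and Schmitz [22], who proved the Ackermannian upper bound for reachability. We do not improve on the known complexity of that problem. The averaging in Lemma 4.2 is close to an argument used for reversible reachability [20], and the positions of small depth are those defined by short rankers [31]. The new point is Lemma 5.1: constraints that ignore the property supply every intermediate marking that a decomposition can ask for.

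Equality of two reachability sets is undecidable [11], and so is polyhedral equivalence [3]. Equality with a Presburger set is decidable by Hauschildt's work [12], or because such state spaces can be computed by accelerating cycles [19]. Corollary 5.4(3) is a counterpart of the latter result that converges from above. Accelerating cycles only produces Presburger sets, whereas Theorem 6.2 covers every net. Its entry conditions resemble the loop formulas of logic programming [23], with conditions (C2) added to handle infinite chains of predecessors.

### 7.2 Future work

The full sequence $X_n$ is far too large to build. A tool should add one refinement at a time, guided by the models returned by the solver, as is done with traps. Any fair strategy remains complete, but finding a good one requires experiments. On the theoretical side, we do not know which state spaces have a decidable first-order theory with addition. An answer would tell how far the decidability in Theorem 6.4 extends.
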